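# Cycles of the Accelerated DC Algorithm and the Square Root in Nesterov's Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

The Accelerated DC Algorithm (*ADCA*) of Phan, Le and Le Thi minimizes a difference $G-H$ of convex functions. It accepts an extrapolated point whose value does not exceed the largest of the last $q+1$ objective values. For $q\ge1$, its convergence theorem covers only one selected iterate among $q+1$ consecutive ones. We show that this is sharp: for every $q\ge1$ there is a $C^2$ semi-algebraic program on which *ADCA*, from an open set of starting points, approaches a cycle with exactly one critical point in every $q+1$.

We also find conditions that exclude cycles. Let $G$ be strongly convex, $\nabla H$ locally Lipschitz, and the DCA map piecewise a quotient of entire functions. With Nesterov's sequence $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$ and any $q$, every bounded run whose critical limit points are nondegenerate converges R-linearly. The reason is the branch point of the square root, and the statement is false for the usual substitute $t_k=(k+2)/2$. On an explicit one-dimensional program and for every $q\ge5$, the first sequence gives convergence from all starting points, while the second gives a cycle from an interval of them. As an application, bounded runs with Nesterov's sequence converge R-linearly on sparse binary logistic regression, for every $q$ and almost every data set with at least three observations.

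## 1 Introduction

We consider the DC (Difference of Convex functions) program

$$\min_{x\in\mathbb R^n}\{F(x):=G(x)-H(x)\}.\tag{1}$$

Throughout, $G$ is proper, lower semicontinuous and strongly convex with modulus $\mu>0$, and $H$ is convex with locally Lipschitz gradient. The DC Algorithm (DCA, see [Le Thi and Pham Dinh, 2018]) iterates the map

$$T(v)=\arg\min_x\{G(x)-\langle\nabla H(v),x\rangle\}.$$

*ADCA* [Phan *et al.*, 2018] computes $x^{k+1}=T(v^k)$. The point $v^k$ is a Nesterov extrapolation if this is no worse than the worst of the last $q+1$ iterates, and is $x^k$ otherwise.

Theorem 1 of that paper proves criticality for limit points of a subsequence $\{x^{\phi(k)}\}$, where $\phi(k)$ minimizes $\|x^t-v^{t-1}\|$ over $q+1$ consecutive indices. Its Theorem 2 gives rates for $F(x^k)$ when $q=0$. Its experiments use $q=5$. We ask what happens to the remaining iterates when $q\ge1$.

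Related results do not answer this question. Max-type tests go back to [Grippo *et al.*, 1986], and their theory is well developed when the guaranteed decrease controls $\|x^{k+1}-x^k\|$ [Kanzow and Mehlitz, 2022; Qian and Pan, 2023]. In *ADCA*, as in the proximal method of [Yao *et al.*, 2017], it controls only $\|x^{k+1}-v^k\|$. This obstacle to whole-sequence convergence is noted in [Le Thi *et al.*, 2018], even for a monotone test. The convergence theorems of [Wen *et al.*, 2018; Phan and Le Thi, 2021] concern other algorithms, which restrict the extrapolation weights. For the standard accelerated method on convex problems, the iterates converge both with the sequence of [Nesterov, 1983] and with $t_k=(k+a)/a$, $a\ge2$ [Chambolle and Dossal, 2015; Boţ *et al.*, 2025; Jang and Ryu, 2025].

**Paper's contribution.** Firstly, we prove that bounded runs with Nesterov's sequence converge R-linearly for every $q$, provided that $T$ is piecewise meromorphic and the critical limit points are nondegenerate (Theorem 1). To our knowledge, no whole-sequence result was available for $q\ge1$. A run that fails to converge must keep hitting critical points with exponential accuracy, so $T$ must compute the next extrapolation weight from the earlier ones. A single-valued analytic formula cannot do this when the weights involve a new square root at each step.

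Secondly, we construct examples that mark the limits of both theories. For every $q\ge1$, the proportion $1/(q+1)$ in [Phan *et al.*, 2018, Theorem 1] is exact, and $F(x^k)$ need not converge (Theorem 2). For $q\ge5$, our convergence theorem fails after any one of three changes (Theorem 3):

- Nesterov's sequence is replaced by $(k+a)/a$;
- $T$ is only assumed semi-algebraic;
- one isolated degenerate critical point is allowed.

Remark 1 of [Phan *et al.*, 2018] observes that the analysis there needs no property of $\{t_k\}$. Convergence of the whole sequence, in contrast, can depend on its exact form.

Finally, we apply Theorem 1 to the sparse logistic regression model of that paper. For almost every data set with at least three observations, it covers all bounded runs, including those with $q=5$.

Section 2 contains the convergence theorem, Section 3 the examples and Section 4 the application. Section 5 concludes.

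## 2 ADCA with Nesterov's Sequence

The map $T=\nabla G^*\circ\nabla H$ is locally Lipschitz, and the critical points of (1) are its fixed points. Strong convexity of $G$ and convexity of $H$ give

$$F(T(v))\le F(v)-\tfrac\mu2\|T(v)-v\|^2.\tag{2}$$

A critical point $c$ is *nondegenerate* if $\|x-c\|\le C\|x-T(x)\|$ for some $C$ and all $x$ near $c$. This holds when $T$ is differentiable at $c$ and $I-DT(c)$ is invertible. For $G,H$ of class $C^2$ it means that $\nabla^2F(c)$ is nonsingular, so saddle points are allowed.

We call $T$ *piecewise meromorphic* if $\mathbb R^n$ is a finite union of closed sets $A_i$ on which $T=P_i/Q_i$. Here $P_i:\mathbb C^n\to\mathbb C^n$ and $Q_i:\mathbb C^n\to\mathbb C$ are entire, and $Q_i$ has no zero on $A_i$. Piecewise polynomial maps are examples.

**Algorithm 1** *ADCA* [Phan *et al.*, 2018]

Choose $x^{-1}=x^0\in\operatorname{dom}G$, an integer $q\ge0$ and a sequence $\{t_k\}$. For $k=0,1,\dots$:

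1. Put $\beta_k=(t_k-1)/t_{k+1}$ and $z^k=x^k+\beta_k(x^k-x^{k-1})$.
2. Put $\Gamma^k=\max\{F(x^t):\max(0,k-q)\le t\le k\}$.
3. If $F(z^k)\le\Gamma^k$, *accept* and set $v^k=z^k$. Otherwise *reject* and set $v^k=x^k$.
4. Put $x^{k+1}=T(v^k)$.

By (2), $\Gamma^k$ is nonincreasing. *Nesterov's sequence* is given by $t_0=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. It satisfies $t_{k+1}^2-t_{k+1}=t_k^2$ and $(k+2)/2\le t_k\le k+1$. Moreover, $1/t_{k+1}=S(1/t_k)$ and $\beta_k=R(1/t_k)$, where

$$S(u)=\frac{2u}{u+\sqrt{4+u^2}},\qquad R(u)=\frac{2(1-u)}{u+\sqrt{4+u^2}}.\tag{3}$$

Both functions are holomorphic near $u=0$.

### 2.1 Convergence Analysis

**Theorem 1.** *Let $T$ be piecewise meromorphic. Let $\{x^k\}$ be a bounded run of ADCA with Nesterov's sequence and any $q\ge0$. If every critical limit point of $\{x^k\}$ is nondegenerate, then $\{x^k\}$ converges R-linearly to a critical point.*

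The proof uses three lemmas. The first builds on the window estimate of [Phan *et al.*, 2018, Lemma 1]. The letter $C$ denotes constants that may change from line to line.

**Lemma 1.** *In the setting of Theorem 1, there are a finite set $\mathcal C$ of critical points, a number $\epsilon>0$ and indices $\ell_0<\ell_1<\cdots$ such that*

$$\ell_{m+1}-\ell_m\le2q+1,\qquad\operatorname{dist}(v^{\ell_m},\mathcal C)\le Ce^{-\epsilon\ell_m}.$$

*Proof.* Since $F$ is lower semicontinuous and the run is bounded, $\Gamma^k$ decreases to a finite limit $F^*$. Let $\ell_m$ maximize $F(x^{\ell+1})$ over $m(q+1)\le\ell\le m(q+1)+q$. Put

$$r_m=\Gamma^{m(q+1)}-F^*,\qquad\delta_m=\|T(v^{\ell_m})-v^{\ell_m}\|.$$

Then $r_{m+1}=F(x^{\ell_m+1})-F^*$, and (2) gives $\frac\mu2\delta_m^2\le r_m-r_{m+1}$. Hence $\delta_m\to0$.

Let $\mathcal C$ be the set of limit points of $\{v^{\ell_m}\}$. Its elements are critical limit points of $\{x^k\}$, so they are isolated and $\mathcal C$ is finite. Lower semicontinuity gives $F\le F^*$ on $\mathcal C$. For $v$ near $c\in\mathcal C$, the convexity of $H$ and the definition of $T$ yield

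$$F(T(v))\le G(c)-H(v)-\langle\nabla H(v),c-v\rangle\le F(c)+C\|v-c\|^2.$$

By nondegeneracy, for large $m$,

$$r_{m+1}\le C\operatorname{dist}(v^{\ell_m},\mathcal C)^2\le C\delta_m^2\le C(r_m-r_{m+1}).$$

Thus $r_m$ decays geometrically, and so does the distance. □

The second lemma is a form of curve selection. Let $\mathcal O$ be the ring of germs of holomorphic functions at a point $\omega_*\in\mathbb C^D$, and let $\mathfrak p$ be a prime ideal. We use two classical facts [de Jong and Pfister, 2000].

- *Noether normalization:* $\mathcal O/\mathfrak p$ is a finite extension of a ring $\mathbb C\{z_1,\dots,z_d\}$ of convergent power series.
- *Parametrization of irreducible curves:* if $d=1$, there is a holomorphic germ $\gamma:(\mathbb C,0)\to(\mathbb C^D,\omega_*)$ with $\mathfrak p=\{g:g\circ\gamma\equiv0\}$.

**Lemma 2.** *Let $h_0,h_1,\ldots\in\mathcal O\setminus\mathfrak p$ with $h_0(\omega_*)=0$. There is a holomorphic germ $\gamma:(\mathbb C,0)\to(\mathbb C^D,\omega_*)$ such that $g\circ\gamma\equiv0$ for all $g\in\mathfrak p$, and $h_j\circ\gamma\not\equiv0$ for all $j$.*

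*Proof.* Put $A=\mathcal O/\mathfrak p$. Since $h_0$ is a nonzero nonunit of $A$, we have $d\ge1$. Each $h_j$ satisfies an integral equation over $\mathbb C\{z\}$ with nonzero constant term $a_j$, and then $a_j\in h_jA$.

Choose a vector at which none of the countably many lowest homogeneous parts of the $a_j$ vanishes. The ideal $\mathfrak l$ of the line spanned by this vector is prime and contains no $a_j$. By the lying-over theorem, some prime $\mathfrak q$ of $A$ satisfies $\mathfrak q\cap\mathbb C\{z\}=\mathfrak l$. It contains no $h_j$, and $A/\mathfrak q$ is finite over a ring of convergent series in one variable. The second fact, applied to $A/\mathfrak q$, gives $\gamma$. □

The third lemma runs Nesterov's recursion backwards in the upper half-plane $\mathbb H$. Using principal square roots, define

$$\Lambda(\zeta)=\sqrt\zeta\,\sqrt{\zeta-1},\qquad\text{so that}\quad\zeta^2-\zeta=\Lambda(\zeta)^2.$$

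We write $\Lambda^j$ for the $j$-th iterate of $\Lambda$.

**Lemma 3.** *$\Lambda$ maps $\mathbb H$ holomorphically into itself, and $\Lambda(\zeta)/\zeta\to1$ as $|\zeta|\to\infty$. On the ray $\mathcal R=\{\mathrm iy:y\ge1/2\}$ we have $|\Lambda^j|^4\ge j/4$.*

*Proof.* The argument of $\Lambda(\zeta)$ is the mean of the arguments of $\zeta$ and $\zeta-1$, and its modulus is the geometric mean of their moduli. This gives the first two claims, and shows that $\Lambda$ preserves the quadrant $\mathbb H\cap\{\operatorname{Re}\zeta\le0\}$. In this quadrant $|\zeta-1|^2\ge|\zeta|^2+1$, hence $|\Lambda(\zeta)|^4\ge|\zeta|^4+|\zeta|^2$. The last claim follows by induction. □

Step 3 below extends a local analytic curve by means of the recursion it satisfies. This device is classical in holomorphic dynamics [Milnor, 2006, Section 10], and [Ushiki, 1980] used it to exclude saddle connections.

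*Proof of Theorem 1.* Put

$$d_k=\min_{c\in\mathcal C}\big(\|x^k-c\|+\|x^{k-1}-c\|\big).$$

It suffices to show that $\limsup k^{-1}\log d_k<0$, because the minimizing $c$ is then eventually constant. Suppose instead that $\log d_{k'_\nu}/k'_\nu\to0$ for some indices $k'_\nu\to\infty$.

The points of $\mathcal C$ are fixed and $T$ is locally Lipschitz, so $d_{k+1}\le Cd_k$. With $k_\nu=k'_\nu-\lfloor\sqrt{k'_\nu}\rfloor$, it follows that

$$d_{k_\nu+j}\ge e^{-o(k_\nu)}\quad\text{for every fixed }j\ge0.\tag{4}$$

*Step 1: the iterates as holomorphic germs.* Fix a free ultrafilter on the indices $\nu$. We say that a property holds for *almost all* $\nu$ if it holds on a set of the ultrafilter. The bounded sequence

$$\omega_\nu=(x^{k_\nu-1},x^{k_\nu},1/t_{k_\nu})\in\mathbb R^{2n+1}$$

has a limit $\omega_*$ along the ultrafilter, with last coordinate $0$. For each $j\ge0$, the following data take finitely many values, so they are constant for almost all $\nu$:

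- the indicator $\chi_j\in\{0,1\}$ of acceptance at iteration $k_\nu+j$;
- the first index $i_j$ with $v^{k_\nu+j}\in A_{i_j}$;
- a nearest point $c_j\in\mathcal C$ to $v^{k_\nu+j}$;
- whether $k_\nu+j$ is one of the indices $\ell_m$.

Let $J$ be the set of $j$ for which the last property holds. It is infinite, since the gaps of $\{\ell_m\}$ are bounded.

Let $(X_{-1},X_0,u_0)$ be the coordinates of $\mathbb C^{2n+1}$. Define germs at $\omega_*$ by

$$u_{j+1}=S(u_j),\qquad V_j=X_j+\chi_jR(u_j)(X_j-X_{j-1}),\qquad X_{j+1}=\frac{P_{i_j}(V_j)}{Q_{i_j}(V_j)}.\tag{5}$$

By induction these germs are holomorphic, and $X_j(\omega_\nu)=x^{k_\nu+j}$ and $V_j(\omega_\nu)=v^{k_\nu+j}$ for almost all $\nu$. Indeed, $V_j(\omega_*)$ lies in the closed set $A_{i_j}$, where $Q_{i_j}$ does not vanish.

*Step 2: a curve of exact returns.* Let $\mathfrak p$ consist of the germs $g$ for which there is $\epsilon'>0$ with

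$$|g(\omega_\nu)|\le e^{-\epsilon'k_\nu}\quad\text{for almost all }\nu.$$

This is a proper ideal. It is prime: if a product obeys this bound, then one fixed factor obeys it with $\epsilon'/2$ for almost all $\nu$. Since $t_k\le k+1$, we have $u_0\notin\mathfrak p$.

Let $j\in J$. By Lemma 1 and the Lipschitz property of $T$, all components of $V_j-c_j$ and $X_{j+1}-c_j$ belong to $\mathfrak p$. By (4) at the index $j+1$, some component $h_j$ of $c_j-X_j$ does not. In particular $\chi_j=1$.

Apply Lemma 2 to $u_0$ and these $h_j$. We obtain a curve $\gamma$, holomorphic on a disc $|s|<s_0$ that does not depend on $j$. After a change of parameter, $u_0(\gamma(s))=s^N$ for an integer $N\ge1$. As germs along $\gamma$,

$$R(u_j)(X_j-X_{j-1})=c_j-X_j\not\equiv0\qquad(j\in J).\tag{6}$$

*Step 3: continuation to the branch point.* By Lemma 3, we can fix $j\in J$ so large that $|\Lambda^j|>s_0^{-N}$ on $\mathcal R$. Let $W$ be the connected component of $\{\zeta\in\mathbb H:|\Lambda^j(\zeta)|>s_0^{-N}\}$ that contains $\mathcal R$. It is open, and it contains $\mathrm i/2$ and all points of $\mathbb H$ of large modulus.

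Substitute $s=\Lambda^j(\zeta)^{-1/N}$, with the principal branch. Each germ in (5), restricted to $\gamma$, becomes a function of $\zeta\in\mathbb H$ for large $|\zeta|$. For such $\zeta$,

$$1/u_l=\Lambda^{j-l}(\zeta)\qquad(0\le l\le j).\tag{7}$$

This holds for $l=0$ by construction. If it holds for $l<j$, then $1/u_{l+1}$ and $\Lambda^{j-l-1}(\zeta)$ both solve $t^2-t=u_l^{-2}$ and are both asymptotic to $1/u_l$. They are equal, because the other root is asymptotic to $-1/u_l$.

Call a function defined for large $\zeta\in\mathbb H$ *continuable* if it extends holomorphically to $W\setminus E$ for some countable, relatively closed set $E$. Such a set $W\setminus E$ is connected. Hence entire functions of continuable functions are continuable, and so are quotients whose denominator is not identically zero.

The functions $X_{-1}$ and $X_0$ extend to $W$, since $|s|<s_0$ there. By (7), so does $R(u_l)=(1/u_l-1)u_{l+1}$ for $l<j$. By (5), all components of $X_1,\dots,X_j$ are continuable. By (6), so is $1/R(u_j)$, and therefore also

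$$\tau:=1/u_{j+1}=(\zeta-1)/R(u_j).$$

The identity theorem now gives

$$(2\tau-1)^2=1+4\zeta^2\quad\text{on }W\setminus E.$$

Since $E$ is countable, some small circle around $\mathrm i/2$ avoids it. On this circle the right side has winding number one around the origin. The left side is the square of a continuous nonvanishing function, so its winding number is even. This is a contradiction. □

**Remark 1.** The proof uses the test only through $v^k\in\{x^k,z^k\}$ and $F(v^k)\le\Gamma^k$. It therefore does not depend on how ties are broken.

## 3 Cycles of ADCA

Cycles of the heavy-ball method, which has no acceptance test, were constructed on the line in [Lessard *et al.*, 2016] and on regular polygons in [Goujaud *et al.*, 2023]. Our examples borrow these two shapes. They must in addition pass the test of *ADCA*, which forces every cycle through critical points.

### 3.1 One Critical Point in Every $q+1$

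**Theorem 2.** *Let $q\ge1$ and $0<L<1$. There are a $C^2$ semi-algebraic function $F:\mathbb R^3\to\mathbb R$, bounded below and with $L$-Lipschitz gradient, and a multiple $N$ of $q+1$, with the following property. Take $G=\frac12\|\cdot\|^2$, $H=G-F$ and Nesterov's sequence. From every point of a nonempty open set, ADCA generates a sequence such that*

*(i) the limits $\bar x_j=\lim_{l\to\infty}x^{lN+j}$ exist for $0\le j<N$;*

*(ii) $\bar x_j$ is critical if and only if $q+1$ divides $j$;*

*(iii) $F(\bar x_j)=0$ at the critical limits, and $F(\bar x_j)<0$ at the others.*

Here $G$ and $H$ are strongly convex and $F$ has the Łojasiewicz property. All assumptions of [Phan *et al.*, 2018, Theorem 2] other than $q=0$ hold, yet $F(x^k)$ does not converge. The critical limit points are the worst points of the cycle. Since $L$ is arbitrary, no fixed reduction of the step size relative to $1/L$ repairs this.

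*Proof.* Put $m=q+1$. Congruences are taken modulo $m$.

*Step 1: a stable linear recursion.* Let

$$M(a)=\begin{pmatrix}2a&-a\\1&0\end{pmatrix},\qquad\Pi=M(1)M(1-\epsilon)^q.$$

We have $M(a)=\operatorname{diag}(a,1)M(1)$, and the upper left entry of $M(1)^m$ is $m+1$. Hence

$$\det\Pi=(1-\epsilon)^q,\qquad\operatorname{tr}\Pi=2-q(m+1)\epsilon+O(\epsilon^2).$$

For small $\epsilon>0$ we get $0<\operatorname{tr}\Pi<1+\det\Pi<2$, so $\Pi$ has spectral radius less than one.

*Step 2: a planar cycle.* Let $N$ be a large multiple of $m$. Define

$$p_k=\frac N{2\pi}\Big(\cos\frac{2\pi k}N,\sin\frac{2\pi k}N\Big)\quad(k\not\equiv-1),\qquad p_k=\frac{p_{k-1}+p_{k+1}}2\quad(k\equiv-1).$$

Put $w_k=2p_k-p_{k-1}$ and $g_k=w_k-p_{k+1}$. Then $\|g_k\|=O(1/N)$, and the points $w_0,\dots,w_{N-1}$ are more than $1/2$ apart. Moreover, $g_k=0$ exactly when $k\equiv-1$, because points of the circle are extreme points of the disc.

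Let $\chi$ be a $C^2$ piecewise polynomial cutoff, equal to $1$ for $\|x\|\le1/8$ and to $0$ for $\|x\|\ge1/4$. Set

$$f_0(x)=\sum_{0\le k<N,\ k\not\equiv-1}\chi(x-w_k)\Big(-\epsilon+\langle g_k,x-w_k\rangle+\frac\epsilon2\|x-w_k\|^2\Big).$$

Taking $\epsilon$ small and then $N$ large gives $\|\nabla^2f_0\|\le L/2$. Let $B_k$ be the open disc of radius $1/8$ around $w_k$. It contains $p_{k+1}$. On $B_k$,

$$x-\nabla f_0(x)=p_{k+1}+a_k(x-w_k).$$

Here $a_k=1$ and $f_0=0$ on $B_k$ if $k\equiv-1$, while $a_k=1-\epsilon$ and $f_0<0$ on $B_k$ otherwise. Also $\nabla f_0(p_{k+1})=(1-\epsilon)g_k$, so $p_j$ is critical exactly when $j\equiv0$.

Consider the iteration on $f_0$ with all extrapolations accepted, and put $\delta_k=x^k-p_k$. As long as $z^k\in B_k$,

$$z^k-w_k=(1+\beta_k)\delta_k-\beta_k\delta_{k-1}-(1-\beta_k)(p_k-p_{k-1}),\qquad\delta_{k+1}=a_k(z^k-w_k).$$

Over $m$ steps starting at $k\equiv0$, the pair $(\delta_k,\delta_{k-1})$ undergoes an affine map. Its linear part tends to $\Pi$ and its constant term tends to zero. In a suitable norm $\Pi$ is a contraction. Therefore, if $K$ is a large multiple of $N$ and $(\delta_K,\delta_{K-1})$ is small, then

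$$z^k\in B_k\ \text{ for all }k\ge K,\qquad\delta_k\to0.\tag{8}$$

In particular $f_0(z^k)\le0$ for $k\ge K$, and $f_0(x^k)=0$ for $k>K$ with $k\equiv0$.

*Step 3: starting from rest.* We add a variable $y$ that acts as a clock. Define

$$\bar y^{-1}=\bar y^0=0,\qquad\bar v^k=\bar y^k+\beta_k(\bar y^k-\bar y^{k-1}),\qquad\bar y^{k+1}=\bar v^k+1.$$

The increments are positive and tend to infinity, since $\beta_k\to1$. Put

$$D=\min(\bar v^K-\bar v^{K-1},\ \bar v^{K-1}-\bar v^{K-2}),\qquad\sigma(y)=(y-\bar v^{K-1})/D.$$

Let $\theta$ be nondecreasing, $C^2$ and piecewise polynomial, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Let

$$f_1(x)=\chi\big((x-p_{-1})/r\big)\,\langle p_{-1}-p_0,\,x-p_{-1}\rangle,$$

with $r$ so large that $\|\nabla^2f_1\|\le L/2$. Writing $\sigma=\sigma(y)$, define

$$F(x,y)=\int_y^\infty\big(1-\theta(\sigma(y'))\big)\,dy'+\big(\theta(\sigma+1)-\theta(\sigma)\big)f_1(x)+\theta(\sigma)f_0(x).$$

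This function is bounded below, and $\|\nabla^2F\|\le L/2+O(1/D)\le L$ for large $K$.

Start at $(p_{-1},0)$. For $k\le K-2$ the extrapolated point has $\sigma\le-1$, and near it $F$ is a constant minus $y$. At $k=K-1$ it has $\sigma=0$, and $f_1$ moves the planar part from $p_{-1}=p_{K-1}$ to $p_0=p_K$. The tests for $1\le k\le K-1$ hold strictly, because $y$ increases and $f_1(p_{-1})=0$. Iterate $K$ has value at least $D/3-1+f_1(p_0)>0$.

The extrapolated point at $k=K$ and all later points have $\sigma\ge1$, and $F=f_0$ wherever $\sigma\ge2/3$. Every window from iteration $K$ onwards contains an index $k\ge K$ with $k\equiv0$. By (8) and induction, $F(z^k)\le0\le\Gamma^k$ for all $k\ge K$, so all extrapolations are accepted.

The increments of $y$ are now multiplied by $\beta_k=t_{k-1}^2/(t_kt_{k+1})$ at each step. They are $O(k^{-3})$, so $y$ converges. This proves (i)–(iii) for the chosen starting point. The start-up has finitely many steps and strict tests, and (8) allows small errors. Hence the same holds for all nearby starting points. □

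### 3.2 The Assumptions of Theorem 1

**Theorem 3.** *In each case below there is a coercive DC program on $\mathbb R$ with exactly five critical points, $G$ and $H$ strongly convex, and $H'$ Lipschitz. For every $q\ge5$ and every starting point in a nonempty open interval, ADCA approaches the cycle*

$$28,\ 15,\ 8,\ 4,\ 0,\ -15,\ -28,\ -15,\ -8,\ -4,\ 0,\ 15,$$

*in which $\pm4$, $\pm8$ and $\pm28$ are not critical.*

*(a) The sequence is $t_k=(k+a)/a$ for a given $a\ge2$. The map $T$ is piecewise rational and all critical points are nondegenerate.*

*(b) The sequence is Nesterov's. The map $T$ is semi-algebraic and all critical points are nondegenerate.*

*(c) The sequence is Nesterov's. The map $T$ is piecewise polynomial. The only degenerate critical point is $0$, where $F$ has Łojasiewicz exponent $2/3$.*

*On the program of case (a), ADCA with Nesterov's sequence converges R-linearly for every $q$ and every starting point.*

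*Proof. Step 1: predicting the weight.* In cases (a) and (b) there is an increasing analytic function $B$ on $[0,1]$ with

$$\beta_{k+2}=B(\beta_k),\qquad B(1)=1,\qquad B(\beta)\ge\beta.$$

In case (a), $\beta_k=k/(k+a+1)$ and

$$B(\beta)=\frac{2+(a-1)\beta}{a+3-2\beta}.$$

In case (b), take $B=R\circ S\circ S\circ R^{-1}$. By (3), $R$ is a decreasing diffeomorphism of $[0,1]$, and $S$ is increasing with $S(u)\le u$.

In these two cases, put

$$\psi(x)=4+\frac4{B((15-x)/13)},\qquad T_0(x)=\frac x2.$$

For $a=2$ this reads $\psi(x)=8+12(x-2)/(41-x)$. In case (c), put $\psi=8$ and $T_0(x)=x-x^2/4$.

*Step 2: the program.* Let $\eta=10^{-2}$, let $K$ be a large integer and put $\epsilon=K^{-3}$. Let $T$ be odd and continuous, given by the following table and affine on the gaps.

| Interval | $T(x)$ |
|---|---|
| $[0,\eta]$ | $T_0(x)$ |
| $[2\eta,1+\eta]$ | $4$ |
| $[1+2\eta,2]$ | $8$ |
| $[2,2+\eta]$ | $\psi(x)$ |
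| $[2+2\eta,28+\eta]$ | $15$ |
| $[28+2\eta,38-\epsilon/4]$ | $28$ |
| $[38,\infty)$ | $x-\epsilon$ |

On its interval $\psi$ is nondecreasing with $8=\psi(2)\le\psi\le9$. Hence $T$ is nondecreasing, Lipschitz and onto. Its fixed points are $0$, $\pm15$ and $\pm\bar x$ for one $\bar x\in(\eta,2\eta)$. Its slope at these points differs from $1$, except at $0$ in case (c).

Put $\Theta(x)=\int_0^xT$ and $\kappa=10^{-4}$. With $\Theta^*$ the convex conjugate, define

$$G(x)=\tfrac12x^2+\kappa\Theta^*(x),\qquad H(x)=\Theta(x)+\tfrac\kappa2x^2.$$

Both functions are strongly convex. Since $v\in\partial\Theta^*(T(v))$, we have $H'(v)\in\partial G(T(v))$. Thus $T$ is the DCA map of this program.

The objective is even, $F(0)=0$, and almost everywhere

$$F'(x)=(x-T(x))+\kappa\,(T^{-1}(x)-x).$$

Both terms have the same sign. Hence $F$ increases strictly on $[0,\bar x]$ and on $[15,\infty)$. Its slope beyond $38$ is $(1+\kappa)\epsilon$, so it is coercive. In case (c), $F'(x)\sim(1+\kappa)x^2/4$ as $x\downarrow0$, which gives the exponent $2/3$.

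Let $\hat T$ equal $4,8,15,28$ on $(0,1),(1,2),(2,28),(28,38)$, respectively, and put $\hat F(x)=x^2/2-\int_0^x\hat T$. On $[0,38]$,

$$|F-\hat F|\le56\eta+3\epsilon+38\cdot39\,\kappa<1.$$

We have $\hat F(1)=-7/2$ and $\hat F(2)=\hat F(28)=-10$, and $\hat F$ is convex between these points. On $[28,38]$ it equals $-10+(x-28)^2/2$. Therefore

$$F<0\ \text{ on }[1,31],\qquad F>0\ \text{ on }[37,\infty).\tag{9}$$

*Step 3: entering the cycle.* Consider the recursion $x^{k+1}=z^k-\epsilon$ with all extrapolations accepted. Its steps satisfy $\epsilon\le x^k-x^{k+1}\le(k+1)\epsilon$ and do not depend on $x^0$. Choose $x^0$ in the open interval for which $z^{K-1}\in(38,38+\epsilon/2)$. Then $38<x^0<39$.

Since $F$ increases on $[15,\infty)$, *ADCA* follows this recursion up to $x^K\in(38-\epsilon,38-\epsilon/2)$. Next, $z^K\in[37,x^K)$ is accepted and $x^{K+1}=28$. Then $z^{K+1}\in[18,28)$ is accepted and $x^{K+2}=15$.

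*Step 4: half a cycle.* We prove by induction on $r\ge0$ that at $k=K+2+6r$,

$$(x^{k-1},x^k)=(-1)^r(28,15),\qquad\max\{F(x^{k-3}),F(x^{k-2})\}\ge0.$$

This holds for $r=0$ because $F(x^K)>0$. By symmetry, assume that the sign is positive. We claim that the next six steps are as follows, where $o(1)$ is uniformly small for large $K$.

| $l$ | $z^l$ | Test | $x^{l+1}$ |
|---|---|---|---|
| $k$ | $15-13\beta_k\in[2,2+\eta]$ | accepted | $P=\psi(z^k)=8+o(1)$ |
| $k+1$ | $8-7\beta_l+(1+\beta_l)(P-8)\in[1,1+\eta]$ | accepted | $4$ |
| $k+2$ | $4+\beta_l(4-P)=o(1)$ | accepted | $T(z^{k+2})$ |
| $k+3$ | $-4+o(1)$ | accepted | $-15$ |
| $k+4$ | $-30+o(1)$ | accepted | $-28$ |
| $k+5$ | $-41+o(1)$ | rejected | $T(-28)=-15$ |

Only the tests need justification. Since $q\ge5$ and $F(x^{k+3})\ge0$, we have $\Gamma^l\ge0$ in every row. By (9), the tests at $k$, $k+1$, $k+3$ and $k+4$ succeed. The test at $k+5$ fails because $F(z^{k+5})>F(x^0)\ge\Gamma^{k+5}$.

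It remains to check the test at $k+2$. In cases (a) and (b), $P=4+4/\beta_{k+2}$. Hence $z^{k+2}=0$, and it is accepted.

In case (c), $z^{k+2}=e_{k+2}$, where $e_l=4(1-\beta_l)$. For $r=0$ this point is accepted, because $F(x^K)>1$. For $r\ge1$, the window contains $x^{k-3}=-T(e_{k-4})$. With $u=1/t_l$, formula (3) gives

$$e_l=6u+O(u^2),\qquad e_l-e_{l+6}=18u^2+O(u^3).$$

Hence $e_{l+6}<e_l-e_l^2/4=T(e_l)$ for large $l$. It follows that $F(z^{k+2})<F(x^{k-3})$, and the test succeeds. This completes the induction, and the table gives the limiting cycle.

Finally, the program of case (a) is coercive, so all its runs are bounded. The last statement follows from Theorem 1. □

**Remark 2.** In cases (a) and (b), the point $0$ eventually passes the test with equality. One more variable $y$ removes the tie. Add $y^2/2$ to $G$ and $y^2/8$ to $H$, so that $T$ multiplies $y$ by $1/4$.

With all extrapolations accepted and $y^0\ne0$, the sequence $y^j$ tends to zero and has no two consecutive zeros. If $y^{j+1}=0$, then $y^{j+2}=-\beta_{j+1}y^j/4$. We can therefore choose $K$ large with $0<|y^{K+7}|\le|y^{K+5}|$. The rejections occur at $l=K+7+6r$, and after each of them

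$$y^{l+j}=\big(2^{-j}\cos(j\pi/3)+o(1)\big)y^l\qquad(0\le j\le6).$$

Thus $|y^{l-2}|\ge|y^l|>0$ for every such $l$. The iterate with index $l-2$ is $(0,y^{l-2})$, while $z^{l+3}=(0,(-\tfrac18+o(1))y^l)$. So the test at $l+3$ is strict. For small $|y^0|$, the other tests are unchanged.

## 4 Application to Sparse Binary Logistic Regression

Let $\xi_1,\dots,\xi_M\in\mathbb R^d$ be observations with labels $y_i\in\{-1,1\}$. Put $x=(w,b)$ and $a_i=y_i(\xi_i,1)$. The model of [Phan *et al.*, 2018] minimizes

$$F(x)=f(x)+\sum_{j=1}^dr(w_j),\qquad f(x)=\frac1M\sum_{i=1}^M\ell(\langle a_i,x\rangle),\tag{10}$$

where $\ell(s)=\log(1+e^{-s})$ and $r(s)=\lambda(1-e^{-\alpha|s|})$. The decomposition is $G=\frac\rho2\|x\|^2+\lambda\alpha\|w\|_1$ and $H=G-F$, with $\rho$ larger than the Lipschitz constant $L$ of $\nabla f$.

**Corollary 1.** *Fix $M\ge3$, the labels and $\lambda,\alpha>0$. For Lebesgue-almost every $(\xi_1,\dots,\xi_M)$ the following holds. For all $\rho>L$ and $q\ge0$, every bounded run of ADCA with Nesterov's sequence on (10) converges R-linearly to a critical point.*

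Boundedness is automatic if no nonzero $x$ satisfies $\langle a_i,x\rangle\ge0$ for all $i$, since $F$ is then coercive.

*Proof.* The gradient of $H$ is Lipschitz. Cover the space by the closed sets determined by the signs of the $w_j$ and the branches of soft thresholding. On each of them, $T$ is an entire map divided by $\prod_i(1+e^{\langle a_i,x\rangle})$. Thus $T$ is piecewise meromorphic. By Theorem 1, it suffices to show that all critical points are nondegenerate for almost all data.

Fix a support $I\subset\{1,\dots,d\}$ and signs $\sigma\in\{-1,1\}^I$, and restrict $w$ and the $\xi_i$ to $I$. Let $\Psi(x,\xi)$ be the gradient in $(w,b)$ of the restricted objective, on the open set where $w$ has signs $\sigma$. If $I$ is empty, the restricted Hessian is positive. Otherwise, choose $i\ne i'$ with $y_i=y_{i'}$, and discard the hyperplane of data on which $\langle\sigma,\xi_i-\xi_{i'}\rangle=0$.

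We claim that $0$ is a regular value of $\Psi$. If not, there are a zero of $\Psi$ and a vector $h=(h_w,h_b)\neq0$ at which all derivatives of $\langle\Psi,h\rangle$ vanish. Write $m_l=\langle a_l,x\rangle$. Differentiation in $\xi_l$ gives

$$\ell''(m_l)\langle a_l,h\rangle\,w+\ell'(m_l)\,h_w=0\qquad(1\le l\le M).\tag{11}$$

Thus $h_w$ is a multiple of $w$. If $h_w=0$, then (11) gives $h_b=0$, so we may assume that $h_w=w$. Since $-\ell'(s)/\ell''(s)=1+e^{-s}$, equation (11) becomes

$$m_l-e^{-m_l}=1-y_l(h_b-b).$$

The left side is strictly increasing in $m_l$, so $m_i=m_{i'}$.

Next differentiate in $w_j$ and use (11) and $\Psi=0$. This gives $r'(w_j)+w_jr''(w_j)=0$, that is, $\alpha|w_j|=1$. Hence $w=\sigma/\alpha$, and $m_i=m_{i'}$ places the data in the discarded hyperplane. The claim follows.

We now use the parametric transversality theorem [Guillemin and Pollack, 1974]: if $0$ is a regular value of a smooth map $\Psi$, then it is a regular value of $\Psi(\cdot,\xi)$ for almost every $\xi$. So, for almost all data, every zero of $\Psi(\cdot,\xi)$ has a nonsingular restricted Hessian.

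These zeros are countable and depend only on the features in $I$. For $j\notin I$, the equation $|\partial_jf(x)|=\lambda\alpha$ at such a zero confines the $j$-th feature column to two hyperplanes. By Fubini's theorem, for almost all data it holds at none of the zeros.

There are finitely many pairs $(I,\sigma)$. Hence, for almost all data, every critical point $c$ has a nonsingular restricted Hessian and satisfies $|\partial_jf(c)|<\lambda\alpha$ off its support. Near $c$, the map $T$ sets the off-support coordinates to zero and takes a gradient step in the others. The derivative of $x-T(x)$ at $c$ is therefore block triangular. Its diagonal blocks are an identity matrix and $\rho^{-1}$ times the restricted Hessian, so it is invertible. □

## 5 Conclusion

Under the assumptions of [Phan *et al.*, 2018], the guarantee for one iterate in every $q+1$ is the best possible, and the objective values need not converge when $q\ge1$. For piecewise meromorphic DCA maps and nondegenerate critical points, Nesterov's sequence makes every bounded run converge R-linearly. For $q\ge5$, the sequence $(k+2)/2$ does not have this property.

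These results concern exact arithmetic, and the proof of Theorem 1 gives no explicit rate. The examples are specially tuned and do not show that cycles are common in practice. We have not determined whether the two sequences can also be separated for $1\le q\le4$.
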